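\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cond}{Condition}[section]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\IG}{\mathrm{IG}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\Remark}{\medskip\noindent{\bf Remark:} }

\title{Exact Contraction Rates and an Optimal Prior for\\
Joint Variational Inference in High Dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai, Song and Cheng proved that a Student-$t$ variational posterior for sparse
regression contracts at a nearly optimal rate. Their theorem concerns the marginal
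Kullback--Leibler divergence of the coefficients, while their algorithm minimizes
the joint divergence of the coefficients and their precisions. We ask what the
joint objective delivers, and which prior suits it best. For a class of heavy-tailed
priors, its mean attains the nearly optimal rate, but the posterior has radius
$(\sigma\|\beta^0\|_1)^{1/2}n^{-1/4}$, up to an error of that rate, and obeys a
Bernstein--von Mises theorem on the scale $n^{-1/4}$. No Gaussian scale mixture
prior can do better than $n^{-1/3}$. This barrier is attained adaptively, with the
exact constant for nearly isometric designs, by a prior with light tails
$\exp(-c|x|^{4/3})$. Finally, one more variational parameter per coefficient, which
leaves the marginal variational family unchanged, restores the nearly optimal rate.
\end{abstract}

\section{INTRODUCTION}

Continuous shrinkage priors are a standard Bayesian tool for sparse linear
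regression. Most of them, including the Student-$t$ and the horseshoe
\citep{CPS}, are Gaussian scale mixtures. The theory of sparse priors recommends
tails at least as heavy as those of the Laplace distribution \citep{JS,CV}. With
polynomial tails and a small scale, the exact posterior contracts at rate
$\sqrt{s\log p/n}$, and for strong signals it is selection consistent and
asymptotically normal \citep{SL}.

Variational posteriors often keep the rate of the exact posterior. General upper
bounds are due to \citet{PBY} and \citet{ZG}, and spike-and-slab regression is
treated by \citet{RS} and \citet{HZZ}. In regular parametric models a mean-field
posterior concentrates on the scale $n^{-1/2}$, with marginal variances that are
typically too small \citep{WB}, although its predictive variances can be too large
\citep{ORSF}.

For shrinkage priors, \citet{BSC} proved the nearly optimal rate for the product of
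Student-$t$ laws that is closest to the posterior of the coefficients $\beta$. To
obtain explicit updates, they then wrote each factor as
$\beta_j\mid\lambda_j\sim\cN(\mu_j,\lambda_j^{-1})$ and minimized the divergence of
the pair $(\beta,\lambda)$ instead. They acknowledged this gap between theory and
algorithm, and reported an experiment in which the two posterior means are close.
To our knowledge, no rate has been established for the joint objective.

In this work, we show that the two objectives have different asymptotics. The
variational law has the same conditional variance as the prior, so we call the
family \emph{tied}. In a tied family, the mean $\mu_j$ costs $\lambda_j\mu_j^2/2$
in divergence, and the variance costs $n/(2\sigma^2\lambda_j)$ in fit. These costs
balance at $\lambda_j^{-1}=\sigma|\mu_j|/\sqrt n$, far above the sampling variance
$\sigma^2/n$. We derive the exact radius of the resulting posterior
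(Theorem~\ref{thm:rate}), and its shape, bias and selection properties
(Theorem~\ref{thm:shape}). We then optimize over all Gaussian scale mixture priors
(Theorems~\ref{thm:barrier} and~\ref{thm:taper}). The answer reverses the usual
advice: heavy tails lose a power of $n$, and tails lighter than Laplace attain the
optimum. Section~\ref{sec:impl} extends the $n^{-1/4}$ lower bound to all fixed
points of the algorithm and gives a repair.

\section{PRELIMINARIES}

\subsection{High-dimensional Regression}

Let $Y=X\beta^0+\sigma\epsilon$, where $X$ is an $n\times p$ matrix,
$\epsilon\sim\cN(0,I_n)$, and $\sigma$ is fixed and known. The support of $\beta^0$
is $S$, and $s=|S|\ge1$. Both $p$ and $\beta^0$ may depend on $n$. We write
$L=\log(p\vee n)$ and $\|\cdot\|$ for the Euclidean norm, and $x_n\prec y_n$ means
$x_n/y_n\to0$. The following conditions are in force throughout.

\begin{cond}\label{c:col}
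$\|X_j\|^2=n$ for every column $X_j$.
\end{cond}
\begin{cond}\label{c:eig}
There are an integer $\bar p\succ s$ and a number $\underline\lambda$, bounded away
from zero, such that all eigenvalues of $X_\xi^TX_\xi/n$ are at least
$\underline\lambda$ whenever $|\xi|\le\bar p$.
\end{cond}
\begin{cond}\label{c:size}
$\max_j|\beta^0_j|\le e^{O(L)}$.
\end{cond}

\Remark These are the conditions of \citet{BSC}, with the columns exactly
standardized. Below, $C$ and $c$ are positive constants that depend only on the
constants in the assumptions. ``With dominating probability'' means on an event whose
probability tends to one, and all $o(1)$ terms are uniform on that event.

\subsection{Scale Mixture Priors and Joint Variational Inference}

\paragraph{Prior Distribution} We work in units of standard errors:
\[
y=Y/\sigma,\quad Z=X/\sqrt n,\quad \theta=\sqrt n\beta/\sigma,\quad
m=\sqrt n\mu/\sigma,\quad w_j=n/(\sigma^2\lambda_j).
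\]
Then $y=Z\theta^0+\epsilon$, and $Z$ has unit columns. Under the prior $\pi$, the
coordinates are independent, with $\theta_j\mid w_j\sim\cN(0,w_j)$ and $w_j\sim G$.
Let $\IG(a,b)$ be the law of the reciprocal of a Gamma variable with shape $a$ and
rate $b$. The Student-$t$ prior $\lambda_j\sim\mathrm{Gamma}(a_0,b_n)$ has
$G=\IG(a_0,\tau)$, where $\tau=nb_n/\sigma^2$.

\paragraph{Variational Inference} Given a class $\cH$ of laws on $(0,\infty)$, the
tied family consists of the product laws with $\theta_j\mid w_j\sim\cN(m_j,w_j)$ and
$w_j\sim H_j\in\cH$. Up to a constant, the joint divergence to the posterior is
\begin{equation}\label{eq:obj}
\Omega=\frac12\|y-Zm\|^2+\sum_{j=1}^p\Bigl\{\frac12\E_{H_j}
\Bigl(\frac{m_j^2}{w}+w\Bigr)+\KL(H_j\|G)\Bigr\}.
\end{equation}
For inverse Gamma $G$ and $H_j$, this is the objective of Algorithm~1 of
\citet{BSC}. Let $\widehat q$ be any global minimizer, assumed to exist, and let
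$\widehat\mu$ be its mean for $\beta$. Let $\widehat S$ be the set of indices whose
equal-tailed $95\%$ credible intervals exclude zero, which is the selection rule of
\citet{BSC}. The radius of a law $q$ is $R(q)=(\E_q\|\beta-\beta^0\|^2)^{1/2}$.
Three rates will appear:
\[
\varepsilon_n^2=\frac{\sigma^2sL}{n},\qquad
\zeta_n^2=\frac{\sigma\|\beta^0\|_1}{\sqrt n},\qquad
\eta_n^2=\sum_{j\in S}\Bigl|\frac{\sigma^2\beta_j^0}{n}\Bigr|^{2/3}.
\]

\Remark Since $m_j^2/w+w=2|m_j|+(w-|m_j|)^2/w$, the objective \eqref{eq:obj} is a
Lasso objective plus a nonnegative remainder, whatever the prior. The identity is
the familiar link between adaptive ridge regression and the Lasso \citep{Gr}.

\section{THEORETICAL RESULTS}

We first consider priors with a steep spike and a heavy tail.

\begin{cond}\label{c:prior}
There are constants $\delta\in(0,1]$ and $K$ such that, with $u=p^{-1}e^{-\delta L}$:
\begin{enumerate}
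\item[(i)] $G(w>u)\le u$;
\item[(ii)] some $H\in\cH$ has $\E_Hw+\KL(H\|G)\le Ku$;
\item[(iii)] for each $v\ge1$, some $H\in\cH$ has $\E_H(1/w)\le1/v$,
$\E_Hw\le v+1$ and $\KL(H\|G)\le K(L+\log v)$.
\end{enumerate}
\end{cond}

By the \emph{Student-$t$ case} we mean $G=\IG(a_0,\tau)$ and
$\cH=\{\IG(a,b):a>1,b>0\}$, with $a_0>1$ fixed and
$e^{-O(L)}\le\tau\le u^{1+1/a_0}$. It satisfies Condition~\ref{c:prior} and covers
every prior specification allowed by \citet{BSC}. The condition also holds for a
horseshoe prior with small scale and unrestricted $\cH$. These claims are checked in
Appendix~\ref{app:impl}.

\begin{thm}\label{thm:rate}
Under Condition~\ref{c:prior}, with dominating probability,
\[
\|\widehat\mu-\beta^0\|\le C\varepsilon_n\qquad\text{and}\qquad
|R(\widehat q)-\zeta_n|\le C\varepsilon_n .
\]
Moreover, if $\zeta_n\ge C\varepsilon_n$, then
$\widehat q(\|\beta-\beta^0\|\le t\zeta_n)\le3t$ for all $t>0$.
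\end{thm}

\Remark By Markov's inequality, $\widehat q$ contracts at rate
$\varepsilon_n\vee\zeta_n$. It contracts at rate $\varepsilon_n$ if and only if the
average nonzero $|\beta_j^0|$ is $O(L/\sqrt n)$. For a fixed nonzero signal and
$L\prec\sqrt n$, the rate is exactly $n^{-1/4}$. This does not contradict the
theorem of \citet{BSC}, which is about the marginal objective.

\medskip
The next theorem describes $\widehat q$ for strong signals. Let
$\widehat\beta_S=(X_S^TX_S)^{-1}X_S^TY$, and let
\[
\iota_n=\max_{j\notin S}\bigl|X_j^TX_S(X_S^TX_S)^{-1}\sign(\beta^0_S)\bigr|
\]
be the quantity in the irrepresentable condition of \citet{ZY}.

\begin{thm}\label{thm:shape}
Assume Condition~\ref{c:prior} and $\min_{j\in S}|\beta_j^0|\succ sL/\sqrt n$. The
following hold with dominating probability.
\begin{enumerate}
\item[(a)] Under $\widehat q$, the law of $n^{1/4}(\beta_S-\beta^0_S)$ is within
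$o(1)$ of $\cN\bigl(0,\sigma\,\diag(|\beta_j^0|)_{j\in S}\bigr)$ in total variation.
\item[(b)] If $\iota_n\prec\sqrt L$, then $\widehat S=S$, the law of $\beta_{S^c}$
is within $o(1)$ of its prior in total variation, and
\[
\bigl\|\widehat\mu_S-\widehat\beta_S
+\sigma\sqrt n\,(X_S^TX_S)^{-1}\sign(\beta^0_S)\bigr\|=o(n^{-1/2}).
\]
\item[(c)] If $\iota_n\succ\sqrt L$, then in the Student-$t$ case $\widehat S$
contains a null variable.
\end{enumerate}
\end{thm}

\Remark For an orthogonal design, each nonzero coefficient is shrunk by one standard
error, although the prior tail is flat. Since
$\iota_n\le\sqrt{s/\underline\lambda}$, part (b) applies whenever $s\prec L$. This
range is sharp. Take orthonormal columns, and replace one null column $Z_k$ by
$Z_S\sign(\beta^0_S)/(2\sqrt s)+\sqrt3Z_k/2$. All eigenvalues of $Z^TZ$ then lie in
$[1/2,3/2]$, and $\iota_n=\sqrt s/2$. Selection therefore fails when $s\succ L$,
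even though the signals are strong.

\medskip
We now ask what any other prior could achieve. Call $q$ \emph{stationary} if
$\theta\mid w\sim\cN(m,\diag(w))$, the vector $w$ has an arbitrary law on
$(0,\infty)^p$, and $m$ minimizes $\|y-Zm\|^2+\sum_j\E_q(m_j^2/w_j)$. A minimizer
of the joint divergence over a tied family is stationary for every prior on $w$,
including hierarchical and data-dependent ones. Put $c_*=3\cdot2^{-2/3}$.

\begin{cond}\label{c:range}
All eigenvalues of $X_\xi^TX_\xi/n$ with $|\xi|\le\bar p$ are at most
$\overline\lambda=O(1)$, and $\varepsilon_n^2\prec\eta_n^2\prec\bar p/(nL)$.
\end{cond}

\begin{thm}\label{thm:barrier}
Under Condition~\ref{c:range}, with dominating probability, all stationary $q$
simultaneously satisfy
\[
R(q)^2\ge\bigl(c_*\overline\lambda^{\,-2/3}-o(1)\bigr)\eta_n^2
\qquad\text{and}\qquad
q(\|\beta-\beta^0\|\le t\eta_n)\le Ct\quad\text{for all }t>0 .
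\]
\end{thm}

\begin{thm}\label{thm:taper}
Assume Condition~\ref{c:range}. In the Student-$t$ case with $a_0>2$, replace $G$
by the tapered law $G^\circ(dw)\propto e^{-w^2/8}G(dw)$, and let $\widehat q^\circ$
minimize \eqref{eq:obj}. With dominating probability,
$R(\widehat q^\circ)\le C\eta_n$. If also $\underline\lambda,\overline\lambda\to1$,
then
\[
R(\widehat q^\circ)^2=(c_*+o(1))\,\eta_n^2 .
\]
\end{thm}

\Remark The tapered prior uses neither $s$ nor $\beta^0$, yet it matches a lower
bound that applies even to priors chosen with knowledge of $\beta^0$. By Laplace's
method, its log density for $\theta_j$ is asymptotic to
$-\min_w\{\theta_j^2/(2w)+w^2/8\}=-\frac38(2\theta_j^2)^{2/3}$ as
$|\theta_j|\to\infty$. For an i.i.d.\ Gaussian design with standardized columns, one
can take $\underline\lambda,\overline\lambda\to1$ when $\bar pL\prec n$ \citep{Ve}.
If the nonzero coefficients are of constant order, both theorems then apply for
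$L\prec n^{1/3}$ and $sL^2\prec n^{2/3}$. The best radius has order
$\sqrt s\,n^{-1/3}$, against $\sqrt s\,n^{-1/4}$ for heavy tails.

\section{IMPLEMENTATION}\label{sec:impl}

\subsection{Updating Equations}

By Theorem~\ref{thm:barrier}, a repair has to change the variational family. Consider
the \emph{untied} family $\beta_j\mid\lambda_j\sim\cN(\mu_j,\kappa_j/\lambda_j)$,
with $\kappa_j>0$ free. For $\lambda_j\sim\mathrm{Gamma}(a_j,b_j)$ this is the
standard normal--Gamma family, whose divergences are explicit \citep{SA}. Its
marginals for $\beta$ are the same Student-$t$ laws as before, because they depend
on $(\kappa_j,b_j)$ only through $\kappa_jb_j$. With $\psi_1$ the trigamma function,
the coordinate updates solve
\begin{align}
&\mu=\{X^TX+\sigma^2\diag(a_j/b_j)\}^{-1}X^TY,\qquad
\kappa_j=\Bigl\{1+\frac{nb_j}{\sigma^2(a_j-1)}\Bigr\}^{-1},\label{eq:mk}\\
&\frac{\kappa_jnb_j}{2\sigma^2(a_j-1)^2}
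=\frac{\mu_j^2/2+b_n}{b_j}+(a_j-a_0)\psi_1(a_j)-1,\label{eq:a}\\
&\frac{\kappa_jn}{2\sigma^2(a_j-1)}\,b_j^2+a_0b_j=a_j(\mu_j^2/2+b_n).\label{eq:b}
\end{align}
Holding $\kappa_j=1$ gives the updates of \citet{BSC}.

\subsection{Behavior of the Two Algorithms}

The slow rate is present at every fixed point of the original algorithm.

\begin{thm}\label{thm:fixed}
Let $a_0>1$ and $\tau\le1$. For arbitrary data, suppose that $q$ satisfies
\eqref{eq:a} and \eqref{eq:b} with $\kappa_j=1$, $a_j>1$ and $b_j>0$ for all $j$.
Then, with $C$ depending only on $a_0$,
\[
\Bigl|a_j-\frac{\sqrt n|\mu_j|}{\sigma}\Bigr|\le C,\qquad
\Bigl|\Var_q(\beta_j)-\frac{\sigma|\mu_j|}{\sqrt n}\Bigr|\le\frac{C\sigma^2}{n},
\]
and for every $\beta^0$ and $t>0$,
\[
q\Bigl(\|\beta-\beta^0\|^2\le t^2\sum_j
\min\Bigl\{\frac{\sigma|\beta_j^0|}{\sqrt n},(\beta^0_j)^2\Bigr\}\Bigr)\le Ct .
\]
\end{thm}

\begin{thm}\label{thm:repair}
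Assume Condition~\ref{c:prior}, and let $\widetilde q$, with mean $\widetilde\mu$,
minimize the joint divergence over the untied family. With dominating probability,
$R(\widetilde q)\le C\varepsilon_n$. If also
$\min_{j\in S}|\beta^0_j|\succ L\sqrt{s/n}$, then the credible intervals of
$\widetilde q$ select exactly $S$,
$\|\widetilde\mu_S-\widehat\beta_S\|=o(n^{-1/2})$, and
$\Var_{\widetilde q}(\beta_j)=(1+o(1))\sigma^2/n$ uniformly over $j\in S$.
\end{thm}

\Remark At a cost of $O(p)$ operations per sweep, the parameters $\kappa_j$ remove
the excess variance, the bias and the condition on $\iota_n$. The variance
$\sigma^2/n$ is the usual mean-field value, so it is still too small when the
columns in $S$ are correlated.

\section{NUMERICAL EVIDENCE}

We report no new simulations, but those of \citet{BSC} allow an informal check. Their
comparison of the two objectives has $n=100$, $\sigma=1$ and five coefficients equal
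to $10$. On these coefficients, the mean squared difference between the two
posterior means is $0.0108\pm0.0038$. If $X_S^TX_S\approx nI$ and the marginal
solution is close to $\widehat\beta_S$, then Theorem~\ref{thm:shape}(b) predicts
$\sigma^2/n=0.01$. Variances were not compared there. Theorem~\ref{thm:fixed}
predicts a variational standard deviation near $1$, ten times the standard error.

\section{DISCUSSION}

For tied Gaussian families and a fixed signal, the joint objective gives the rate
$n^{-1/4}$ under heavy tails and $n^{-1/3}$ at best. The untied family has the same
Student-$t$ marginals and is nearly optimal. The rate of an augmented variational
method can thus depend on how its family is represented. Our upper bounds concern
global minimizers with known $\sigma$, and we have not shown that coordinate descent
finds them. The lower bounds of Theorems~\ref{thm:barrier} and~\ref{thm:fixed} do
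not require global optimality.

\newpage
\begin{center}\textbf{\LARGE APPENDIX}\end{center}
\appendix

\section{DETAILED PROOFS}

Throughout, $n$ is large. For a law $q$ with mean $m$, write
\[
h=m-\theta^0,\qquad r=Z^T(y-Zm),\qquad \bar w_j=\E_qw_j,\qquad
v_j=1/\E_q(1/w_j)\in[0,\bar w_j].
\]
For tied $q$ we have $nR(q)^2/\sigma^2=\|h\|^2+\sum_j\bar w_j$. In every objective
below, $m$ enters only through $\|y-Zm\|^2+\sum_jm_j^2/v_j$. Hence an optimal $m$
satisfies
\begin{equation}\label{eq:stat}
m_j=v_jr_j\qquad\text{for all }j .
\end{equation}
If $v_j=0$, then $m_j=0$, and $m_j^2/v_j$ is read as zero.

Let $f$ be $m$ with its entries in $S$ set to zero. Let $\Sigma=Z_S^TZ_S$, let $P$
project onto the span of $Z_S$, and put $\tZ=(I-P)Z$ and
$\Delta=\Sigma^{-1}Z_S^TZf$. Thus $Zf=Z_S\Delta+\tZ f$ and $(I-P)Zh=\tZ f$.

Set $A=\log p+\delta L/2$ and $\gamma=\delta/12$. We work on the event where
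\begin{enumerate}
\item[(E1)] $\|P\epsilon\|^2\le sL$, and
$|Z_j^T\epsilon|\vee|\tZ_j^T\epsilon|\le2\sqrt L$ for all $j$;
\item[(E2)] for all $\xi\subseteq S^c$, the projection of $\epsilon$ onto the span
of $\tZ_\xi$ has squared norm at most $2(1-\gamma)^2A|\xi|$.
\end{enumerate}
The event (E1) fails with probability at most $1/L+4pe^{-2L}$. For (E2), the number
$x=(1-\gamma)^2A$ lies between $\log p+\delta L/4$ and $3L/2$. The Chernoff bound
$\Pr(\chi^2_k\ge2kx)\le(\sqrt{2ex}\,e^{-x})^k$ and a union bound show that (E2)
fails with probability at most
$\sum_{k\ge1}(\sqrt{3eL}\,e^{-\delta L/4})^k=o(1)$.

The first lemma turns lower bounds on the $v_j$ into lower bounds on contraction.

\begin{lem}\label{lem:ball}
Let $\theta\mid w\sim\cN(m,\diag(w))$, with any law for $w$, and let
$U=\|h\|^2+\sum_jv_j$. Then $q(\|\theta-\theta^0\|^2\le x)\le\sqrt{ex/U}$ for all
$x>0$.
\end{lem}
\begin{proof}
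Put $W=\sum_jw_j$ and $t=1/x$. Since $e^{-z}\le(1+z)^{-1}$ for $z\ge0$,
\begin{align*}
\E\bigl(e^{-t\|\theta-\theta^0\|^2/2}\mid w\bigr)
&=\prod_j(1+tw_j)^{-1/2}\exp\Bigl\{-\frac{th_j^2}{2(1+tw_j)}\Bigr\}\\
&\le(1+tW)^{-1/2}\exp\Bigl\{-\frac{t\|h\|^2}{2(1+tW)}\Bigr\}
\le(1+tW+t\|h\|^2)^{-1/2}.
\end{align*}
By the Markov and Jensen inequalities, the probability is at most
$\{ex\,\E(W+\|h\|^2)^{-1}\}^{1/2}$. Cauchy--Schwarz gives
$U^2\le(\|h\|^2+W)(\|h\|^2+\sum_jv_j^2/w_j)$, and the last factor has mean $U$.
Hence $\E(W+\|h\|^2)^{-1}\le1/U$.
\end{proof}

The next lemma is Maurey's sampling argument, as used by \citet{Ol}.

\begin{lem}\label{lem:maurey}
Every $x\in\mathbb R^p$ satisfies
$\underline\lambda\|x\|^2\le\|Zx\|^2+\|x\|_1^2/\bar p$. Under
Condition~\ref{c:range}, also
$\|Zx\|^2\le\overline\lambda(\|x\|^2+\|x\|_1^2/\bar p)$.
\end{lem}
\begin{proof}
Let $\tilde x$ be the average of $\bar p$ independent vectors, each equal to
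$\|x\|_1\sign(x_j)e_j$ with probability $|x_j|/\|x\|_1$. For $M\in\{I,Z\}$,
$\|Mx\|^2\le\E\|M\tilde x\|^2\le\|Mx\|^2+\|x\|_1^2/\bar p$. Apply the eigenvalue
bounds to the $\bar p$-sparse vector $\tilde x$ and take expectations.
\end{proof}

We treat the tied, tapered and untied objectives together. In the untied case,
$\kappa_j$ enters through $\frac12(\kappa_j\bar w_j+\kappa_j-1-\log\kappa_j)$. The
minimum is $\frac12\log(1+\bar w_j)$, attained at $\kappa_j=1/(1+\bar w_j)$. In the
tapered case, $\KL(H\|G^\circ)=\KL(H\|G)+\E_Hw^2/8+\text{const}$. So each objective
is $\frac12\|y-Zm\|^2+\sum_jF(m_j,H_j)$ up to a constant, where
\[
F(t,H)=\tfrac12t^2\E_H(1/w)+J(H)+\KL(H\|G).
\]
The following table gives $J$ and a comparison function $\phi$. In it,
$\ell(t,w)=t^2/(2w)+w/2+w^2/8$.
\[
\begin{array}{l|ccc}
&\text{tied}&\text{tapered}&\text{untied}\\\hline
J(H)&\E_Hw/2&\E_H(w/2+w^2/8)&\frac12\log(1+\E_Hw)\\
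\phi(t)&|t|&\inf_{w>0}\ell(t,w)&0
\end{array}
\]
Each $\phi$ is convex; in the tapered case this holds because $\ell$ is jointly
convex. In the first two cases $\phi(t)\ge|t|$. Put
$g=(\phi'(\theta^0_j))_{j\in S}$ and $\rho(t)=\inf_{H\in\cH}F(t,H)$. At a global
minimizer, $F(m_j,H_j)=\rho(m_j)$, and $m$ minimizes
$\frac12\|y-Zm\|^2+\sum_j\rho(m_j)$.

\begin{lem}\label{lem:pen}
In all three cases, $\rho(0)\le Cu$ and
$\phi(t)\le\rho(t)\le\phi(t)+C\{L+\log(1+|t|)\}$. Moreover, $F(t,H)<A$ implies
$\E_H(1/w)\ge\delta/(5u)$.
\end{lem}
\begin{proof}
The bound $\rho\ge\phi$ follows from $\KL\ge0$. In the tied and untied cases, the
bound on $\rho(0)$ follows from Condition~\ref{c:prior}(ii). The upper bound on
$\rho(t)$ follows from (iii), with $v=1\vee|t|$ and $v=1\vee t^2$ respectively.

In the tapered case $\rho(0)\le J(G)\le C\tau$, because $a_0>2$. The infimum of
$\ell(t,\cdot)$ is at the root $\omega(t)\in[0,|t|]$ of
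\begin{equation}\label{eq:omega}
\omega^2(1+\omega/2)=t^2 .
\end{equation}
With $v=1\vee\omega(t)$ we have $\ell(t,v)\le\phi(t)+1$. The law $H_v$ in
\eqref{eq:Hv} below then gives $F(t,H_v)\le\ell(t,v)+C(L+\log v)$.

For the last claim, suppose that $H(w\le u)<\delta/5$. Data processing and
Condition~\ref{c:prior}(i) give
\[
\KL(H\|G)\ge(1-\delta/5)\log(1/u)-\log2\ge\log p+3\delta L/5-\log2\ge A .
\]
Thus $F(t,H)<A$ forces $H(w\le u)\ge\delta/5$.
\end{proof}

For a global minimizer, define
\[
N=\sum_{j\notin S}\rho(m_j),\qquad Q=N+\tfrac12\|\tZ f\|^2,\qquad
T=\{j\notin S:\rho(m_j)\ge A\},\qquad D=S^c\setminus T,
\]
and split $f=f_T+f_D$ accordingly. Lemma~\ref{lem:pen} and the bound
$m_j^2\le2v_j\rho(m_j)$ give
\begin{equation}\label{eq:split}
|T|\le N/A,\qquad \max_{j\in D}v_j\le Cu,\qquad
\|f_D\|_1^2\le p\|f_D\|^2\le Ce^{-\delta L}N .
\end{equation}
The columns of $\tZ$ have norm at most one, and $\sqrt{2N}\|\tZ f\|\le Q$. Hence
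(E1), (E2) and \eqref{eq:split} yield
\begin{equation}\label{eq:noise}
\epsilon^T\tZ f\le(1-\gamma)\sqrt{2N}\bigl(\|\tZ f\|+\|f_D\|_1\bigr)
+2\sqrt L\|f_D\|_1\le(1-\gamma/2)Q+o(1).
\end{equation}
Combining this with $\rho(m_j)\ge\phi(\theta_j^0)+g_jh_j$ for $j\in S$, we obtain
\begin{equation}\label{eq:lower}
\begin{split}
&\tfrac12\|y-Zm\|^2+\sum_j\rho(m_j)-\tfrac12\|\epsilon\|^2
-\sum_{j\in S}\phi(\theta_j^0)\\
&\qquad\ge\tfrac12\|PZh\|^2-\sqrt{sL}\,\|PZh\|+\tfrac\gamma2Q+g^Th_S-o(1).
\end{split}
\end{equation}
We use \eqref{eq:lower} as one uses the basic inequality for the Lasso. \citet{HZZ}
take a similar route for a spike-and-slab objective.

\begin{lem}\label{lem:rate}
If $\|g\|^2\prec\bar p$, then
\[
\|h\|^2+\|Zh\|^2+N\le C(sL+\|g\|^2),\qquad |S\cup T|\le\bar p,\qquad
\|f\|+\|\Delta\|\le C\sqrt Q,
\]
and $\rho(m_j)\le\phi(m_j)+CL$ for all $j$.
\end{lem}
\begin{proof}
Compare $m$ with $\theta^0$. By Lemma~\ref{lem:pen} and Condition~\ref{c:size}, the
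left side of \eqref{eq:lower} is at most $CsL$. Therefore
\begin{equation}\label{eq:basic}
\|Zh\|^2+N\le C(sL+\|g\|\|h\|).
\end{equation}
We claim that $\|g\|\|h\|\le C(sL+\|g\|^2)$. In the untied case $g=0$. In the other
cases $\|h\|_1\le\sqrt s\|h\|+N$, so Lemma~\ref{lem:maurey} and \eqref{eq:basic}
give
\[
\|h\|\le C\sqrt{sL+\|g\|\|h\|}+\frac{CsL}{\sqrt{\bar p}}
+\frac{C(\sqrt s+\|g\|)}{\sqrt{\bar p}}\|h\| .
\]
The last coefficient is $o(1)$. Hence
$\|h\|\le C(\sqrt{sL}+\|g\|+sL/\sqrt{\bar p})$, and the claim follows from
$\|g\|\le\sqrt{\bar p}$.

This bounds $\|Zh\|^2+N$. By \eqref{eq:split}, $|T|\le C(s+\|g\|^2)\prec\bar p$.
Condition~\ref{c:eig} now gives
$\sqrt{\underline\lambda}\,\|h-f_D\|\le\|Zh\|+\|f_D\|_1$, which bounds $\|h\|$. It
also gives
\[
\underline\lambda(\|f_T\|^2+\|\Delta\|^2)\le\|Zf_T-Z_S\Delta\|^2
=\|\tZ f-Zf_D\|^2\le CQ .
\]
Finally $|m_j|\le|\theta_j^0|+\|h\|\le e^{CL}$, so the last assertion follows from
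Lemma~\ref{lem:pen}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rate}]
Here $g=\sign(\theta^0_S)$. Lemma~\ref{lem:rate} gives $\|h\|^2\le CsL$, which is
the first claim. It also gives $\sum_{j\notin S}\bar w_j\le2N\le CsL$. For $j\in S$,
put
\begin{equation}\label{eq:d}
d_j=\E\frac{(w_j-|m_j|)^2}{w_j}=(\bar w_j-v_j)+\frac{(v_j-|m_j|)^2}{v_j}.
\end{equation}
Then $d_j\le2\{\rho(m_j)-|m_j|\}\le CL$. Both terms on the right of \eqref{eq:d} are
nonnegative. The number $x=|v_j-|m_j||$ satisfies $x^2\le(|m_j|+x)d_j$, so
\begin{equation}\label{eq:v}
0\le\bar w_j-v_j\le CL,\qquad |v_j-|m_j||\le CL+C\sqrt{L|m_j|}.
\end{equation}
Sum over $S$, using Cauchy--Schwarz and $\|h_S\|_1\le Cs\sqrt L$. Both
$\sum_{j\in S}v_j$ and $\sum_{j\in S}\bar w_j$ are then within
$C(sL+\sqrt{sL\|\theta^0\|_1})$ of $\|\theta^0\|_1$.

Since $\zeta_n^2=\sigma^2\|\theta^0\|_1/n$, we get
$|R(\widehat q)^2-\zeta_n^2|\le C(\varepsilon_n^2+\varepsilon_n\zeta_n)$. If
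$\zeta_n\ge\varepsilon_n$, dividing by $R(\widehat q)+\zeta_n$ gives the second
claim. Otherwise both $R(\widehat q)$ and $\zeta_n$ are at most $C\varepsilon_n$.
If $\zeta_n/\varepsilon_n$ exceeds a large constant, then
$\sum_jv_j\ge\|\theta^0\|_1/2$. Lemma~\ref{lem:ball} gives the last claim, because
$\sqrt{2e}<3$.
\end{proof}

The next lemma is used for the tied and untied cases.

\begin{lem}\label{lem:oracle}
Suppose that $\|g\|^2\prec\bar p$, $\min_{j\in S}v_j\to\infty$, $\|r_S-g\|=o(1)$,
and $\max_{j\notin S}|Z_j^TZ_S\Sigma^{-1}g|\prec\sqrt L$. Then
\[
\|m_S-\Sigma^{-1}Z_S^Ty+\Sigma^{-1}g\|=o(1).
\]
Moreover, the law of $\theta_{S^c}$ is within $o(1)$ of its prior in total
variation, and no null variable is selected.
\end{lem}
\begin{proof}
Let $m'$ equal $m_S+\Delta$ on $S$ and zero elsewhere. Then $Zm=Zm'+\tZ f$, and
\[
\tfrac12\|y-Zm\|^2-\tfrac12\|y-Zm'\|^2=\tfrac12\|\tZ f\|^2-\epsilon^T\tZ f .
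\]
For $j\in S$, keeping $H_j$ fixed and using \eqref{eq:stat} gives
$\rho(m'_j)\le\rho(m_j)+r_j\Delta_j+\Delta_j^2/(2v_j)$. Now use the minimality of
$m$, \eqref{eq:noise}, $p\rho(0)=o(1)$ and $\|\Delta\|\le C\sqrt Q$. They yield
\[
\tfrac\gamma2Q\le g^T\Delta+o(1)(1+Q).
\]
By \eqref{eq:split} and Lemma~\ref{lem:rate},
\[
\|f\|_1\le\sqrt{|T|}\,\|f\|+\|f_D\|_1\le CQ/\sqrt L+Ce^{-\delta L/2}\sqrt Q .
\]
Hence $g^T\Delta=\sum_{j\notin S}f_jZ_j^TZ_S\Sigma^{-1}g=o(1)(1+Q)$. It follows that
$Q=o(1)$ and $\|\Delta\|=o(1)$. The identity $r_S=Z_S^Ty-\Sigma(m_S+\Delta)$ gives
the first claim.

Each $\rho(m_j)$ equals $\Var(\theta_j)/2$ plus the joint divergence of
$(\theta_j,w_j)$ from its prior. So the divergence of $\theta_{S^c}$ from its prior
is at most $N=o(1)$, and Pinsker's inequality applies. The prior is symmetric, so
each null $\theta_j$ is positive with probability $1/2+o(1)$, uniformly in $j$. Its
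credible interval therefore contains zero.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:shape}]
Let $\theta_*=\min_{j\in S}|\theta_j^0|\succ sL$. By $\|h\|^2\le CsL$ and
\eqref{eq:v}, uniformly over $j\in S$, $m_j$ has the sign of $\theta_j^0$, and each
of $|m_j|$, $v_j$ and $\bar w_j$ equals $(1+o(1))|\theta^0_j|$.

(a) The inequality $-\log x\le1/x-1$ gives
\[
\KL\bigl(\cN(a,w)\|\cN(b,v)\bigr)\le\frac{(w-v)^2}{2wv}+\frac{(a-b)^2}{2v}.
\]
By convexity, the divergence of the law of $\theta_j$ from $\cN(m_j,|m_j|)$ is at
most $d_j/(2|m_j|)$. The divergence of $\cN(m_j,|m_j|)$ from
$\cN(\theta^0_j,|\theta^0_j|)$ is at most $Ch_j^2/\theta_*$. Each bound sums over
$S$ to at most $CsL/\theta_*=o(1)$. Apply Pinsker's inequality twice and return to
the original units.

(b) By \eqref{eq:stat} and \eqref{eq:d},
\begin{equation}\label{eq:rS}
\|r_S-g\|^2=\sum_{j\in S}\frac{(v_j-|m_j|)^2}{v_j^2}
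\le\sum_{j\in S}\frac{d_j}{v_j}=o(1).
\end{equation}
So Lemma~\ref{lem:oracle} applies. Every $j\in S$ is selected by Chebyshev's
inequality, because $\bar w_j/m_j^2=o(1)$.

(c) Minimality in the $j$th coordinate gives, for all real $t$,
\begin{equation}\label{eq:coord}
tr_j-t^2/2\le\rho(m_j+t)-\rho(m_j).
\end{equation}
For $t=\pm\sqrt L$, the right side is at most $\sqrt L+CL$ by Lemma~\ref{lem:pen}.
Hence $\|r\|_\infty\le C\sqrt L$.

Suppose that $T$ is empty. Then \eqref{eq:stat} and \eqref{eq:split} give
$\|f\|_1\le Cpu\sqrt L=o(1)$. Since
$y-Zm=Z_S\Sigma^{-1}r_S+(I-P)\epsilon-\tZ f$, we have
\[
r_j=Z_j^TZ_S\Sigma^{-1}r_S+\tZ_j^T\epsilon-Z_j^T\tZ f .
\]
The bound \eqref{eq:rS} does not depend on $\iota_n$. Together with (E1), it gives
$\iota_n\le C\sqrt L$, a contradiction.

So there is some $j\in T$. Taking $t=-m_j$ in \eqref{eq:coord} gives
$A\le o(1)+C\sqrt L|m_j|+m_j^2/2$, and thus $|m_j|\ge c\sqrt L$. A global minimizer
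satisfies \eqref{eq:a} and \eqref{eq:b}. Theorem~\ref{thm:fixed}, proved
independently in Appendix~\ref{app:impl}, gives $\bar w_j\le|m_j|+C=o(m_j^2)$. By
Chebyshev's inequality, $j\in\widehat S$.
\end{proof}

In the next two proofs, $\Theta=\sum_j|\theta^0_j|^{2/3}=n\eta_n^2/\sigma^2$.
Condition~\ref{c:range} states that $sL\prec\Theta\prec\bar p/L$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:barrier}]
We use only (E1) and \eqref{eq:stat}. Put $B=\|h\|^2$ and $V=\sum_jv_j$. By
Lemma~\ref{lem:ball} and $v_j\le\bar w_j$, it suffices to prove
\[
B+V\ge(c_*\overline\lambda^{\,-2/3}-o(1))\Theta .
\]
Since $\overline\lambda\ge1$ and $c_*<2$, we may assume $B+V\le2\Theta$.

We first bound the null coordinates. By \eqref{eq:stat} and (E1),
\[
\sum_{j\notin S}v_jr_j^2=f^Tr=(Zf)^T(\epsilon-Z_Sh_S-Zf)
\le2\sqrt L\|f\|_1+\overline\lambda B/4 .
\]
Cauchy--Schwarz gives $\|f\|_1^2\le V\sum_{j\notin S}v_jr_j^2$. Hence
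$\|f\|_1\le C\sqrt L\,\Theta$. Also $\|h_S\|_1\le\sqrt{sB}\le C\Theta$, so
$\|h\|_1^2/\bar p=o(\Theta)$. Lemma~\ref{lem:maurey} gives
$\|Zh\|^2\le\overline\lambda B+o(\Theta)$. As $r_S=Z_S^T(P\epsilon-Zh)$,
\[
\|r_S\|^2\le\overline\lambda\bigl(\sqrt{sL}+\|Zh\|\bigr)^2
\le\overline\lambda^2B+o(\Theta).
\]
Now use the subadditivity of $x^{2/3}$, \eqref{eq:stat} and H\"older's inequality:
\begin{align*}
\Theta&\le\sum_{j\in S}|v_jr_j|^{2/3}+\sum_{j\in S}|h_j|^{2/3}
\le V^{2/3}\|r_S\|^{2/3}+s^{2/3}B^{1/3}\\
&\le\overline\lambda^{2/3}V^{2/3}B^{1/3}+o(\Theta).
\end{align*}
The arithmetic--geometric mean inequality for $V/2$, $V/2$ and $B$ gives
$V^{2/3}B^{1/3}\le(V+B)/c_*$, which completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:taper}]
By \eqref{eq:omega}, $\omega(t)\le2^{1/3}|t|^{2/3}$. For $t\ne0$ we have
$\phi'(t)=t/\omega(t)$, so $\phi'(t)^2=1+\omega(t)/2$. Thus
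\begin{equation}\label{eq:g}
\|g\|^2\le s+2^{-2/3}\Theta\prec\bar p ,
\end{equation}
and Lemma~\ref{lem:rate} gives $\|h\|^2+\|Zh\|^2+N\le C\Theta$.

i) \emph{The rate.} The function $w\mapsto\ell(t,w)-w^2/8$ is convex, so
$\ell(t,w)-\phi(t)\ge\{w-\omega(t)\}^2/8$. Hence
$\E\{w_j-\omega(m_j)\}^2\le8\{\rho(m_j)-\phi(m_j)\}\le CL$, and
\[
\sum_{j\in S}\bar w_j\le2^{1/3}\bigl(\Theta+s^{2/3}\|h\|^{2/3}\bigr)+Cs\sqrt L
=(2^{1/3}+o(1))\Theta .
\]
Since $\sum_{j\notin S}\bar w_j\le2N$,
\begin{equation}\label{eq:risk}
nR(\widehat q^\circ)^2/\sigma^2\le\|h\|^2+2N+(2^{1/3}+o(1))\Theta\le C\Theta .
\end{equation}

ii) \emph{The constant.} Let $\underline\lambda,\overline\lambda\to1$. For $j\in S$,
put $\omega_j=\omega(\theta_j^0)$. If $\omega_j\ge1$, then
\[
\phi(\theta_j^0-g_j)\le\ell(\theta_j^0-g_j,\omega_j)
=\phi(\theta^0_j)-g_j^2+\frac{g_j^2}{2\omega_j}\le\phi(\theta^0_j)-g_j^2+C .
\]
If $\omega_j<1$, then $\theta_j^0$ and $g_j$ are bounded, so the same final bound
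holds.

Compare $m$ with the vector equal to $\theta_S^0-g$ on $S$ and zero elsewhere. The
left side of \eqref{eq:lower} is at most
\[
\tfrac12\|Z_Sg\|^2+\epsilon^TZ_Sg-\|g\|^2+CsL=-\tfrac12\|g\|^2+o(\Theta).
\]
The Gram matrix of $S\cup T$ is within $o(1)$ of the identity in operator norm, and
$\|Zf_D\|=o(\sqrt\Theta)$ by \eqref{eq:split}. Hence
$\|Z_S^TZh-h_S\|=o(\sqrt\Theta)$, and
\[
\|PZh\|^2\ge\|Z_S^TZh\|^2/\overline\lambda\ge\|h_S\|^2-o(\Theta).
\]
Substituting both bounds in \eqref{eq:lower} gives
$\|h_S+g\|^2+\gamma Q=o(\Theta)$. Since $\|f\|^2+N\le CQ$, it follows that
$\|h\|^2+2N\le\|g\|^2+o(\Theta)$. By \eqref{eq:g} and \eqref{eq:risk},
\[
nR(\widehat q^\circ)^2/\sigma^2\le(2^{-2/3}+2^{1/3}+o(1))\Theta=(c_*+o(1))\Theta .
\]
Theorem~\ref{thm:barrier} gives the matching lower bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:repair}]
Here $g=0$, so Lemma~\ref{lem:rate} gives $\|h\|^2+N\le CsL$. Also
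\[
\Var(\theta_j)=\frac{\bar w_j}{1+\bar w_j}\le\min\{1,\log(1+\bar w_j)\}
\le\min\{1,2\rho(m_j)\}.
\]
The total variance is at most $s+2N$, which proves the first claim.

Now let $\theta_*=\min_{j\in S}|\theta_j^0|\succ\sqrt sL$. For $j\in S$ we have
$|m_j|\ge\theta_*/2$ and $m_j^2/(2v_j)\le\rho(m_j)\le CL$. Hence
$v_j\ge c\theta_*^2/L\to\infty$. By \eqref{eq:stat},
$\|r_S\|\le C\sqrt sL/\theta_*=o(1)$, so Lemma~\ref{lem:oracle} applies. Finally,
$\bar w_j\ge v_j\to\infty$ gives $\Var(\theta_j)\to1$, and Chebyshev's inequality
shows that every $j\in S$ is selected.
\end{proof}

\section{IMPLEMENTATION}\label{app:impl}

\paragraph{Updating equations} With $\psi$ the digamma function,
\begin{equation}\label{eq:gamma}
\KL\bigl(\IG(a,b)\|\IG(a_0,\tau)\bigr)=(a-a_0)\psi(a)
-\log\frac{\Gamma(a)}{\Gamma(a_0)}+a_0\log\frac b\tau+\frac{a\tau}b-a .
\end{equation}
In the original units, the untied objective is
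\[
\frac{\|Y-X\mu\|^2}{2\sigma^2}+\sum_j\Bigl\{\frac{\kappa_jnb_j}{2\sigma^2(a_j-1)}
+\frac{\mu_j^2a_j}{2b_j}+\frac{\kappa_j-1-\log\kappa_j}2
+\KL\bigl(\IG(a_j,b_j)\|\IG(a_0,b_n)\bigr)\Bigr\}.
\]
Setting its partial derivatives to zero gives \eqref{eq:mk}--\eqref{eq:b}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:fixed}]
Drop the index $j$. We have $v=nb/(\sigma^2a)$ and $\bar w=v+v/(a-1)$. Equation
\eqref{eq:b} reads
\begin{equation}\label{eq:fix}
m^2+2\tau=v^2+v\Bigl(\frac v{a-1}+2a_0\Bigr).
\end{equation}
Substituting this in \eqref{eq:a} gives
\[
v=2(a-a_0)(a-1)^2\{\psi_1(a)-1/a\}.
\]
Since $\psi_1(a)>1/a$, we must have $a>a_0$. The expansion
$\psi_1(a)=1/a+1/(2a^2)+O(a^{-3})$ then gives $|v-a|\le C$, and so $v/(a-1)\le C$.
By \eqref{eq:fix}, $v^2\le m^2+2$ and $m^2\le v^2+Cv$. Thus $v$, $a$ and $\bar w$
are all within $C$ of $|m|$, which proves the first two claims.

The bound $m^2\le v^2+Cv$ also gives $v\ge c\min(|m|,m^2)$. Considering separately
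$|m_j|\ge|\theta_j^0|/2$ and $|m_j|<|\theta_j^0|/2$, we obtain
$h_j^2+v_j\ge c\min\{|\theta_j^0|,(\theta_j^0)^2\}$. Sum over $j$ and apply
Lemma~\ref{lem:ball}.
\end{proof}

\paragraph{Verification of Condition~\ref{c:prior}} In the Student-$t$ case,
$G(w>u)\le(\tau/u)^{a_0}/\Gamma(a_0+1)\le u$, which is (i). For (ii), take $H=G$,
whose mean is $\tau/(a_0-1)$. For (iii), take $H_v=\IG(a,av)$ with $a=a_0+2+v^2$.
Use $\psi(a)\le\log a$ and $\log\Gamma(a)\ge(a-\frac12)\log a-a$ in
\eqref{eq:gamma}. This gives
\begin{equation}\label{eq:Hv}
\begin{gathered}
\E_{H_v}(1/w)=1/v,\qquad \E_{H_v}w\le v+1,\qquad \E_{H_v}w^2\le v^2+4,\\
\KL(H_v\|G)\le\tfrac12\log a+a_0\log(v/\tau)+C\le C(L+\log v).
\end{gathered}
\end{equation}
\citet{BSC} assume $b_n\ge e^{-O(L)}$ and
$nb_n\prec sL\,p^{-2-1/a_0}e^{-\delta'L/a_0}$ for some $\delta'>0$. Since $s\le p$,
this implies $\tau\le u^{1+1/a_0}$ for every $\delta<\delta'/(1+a_0)$.

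For the horseshoe, $G$ has density $\sqrt\tau/\{\pi\sqrt w(\tau+w)\}$. Let
$e^{-O(L)}\le\tau\le u^3$, and let $\cH$ contain all laws. Then
$G(w>u)\le\sqrt{\tau/u}\le u$. Conditioning $G$ on $(0,u]$ gives (ii). Conditioning
it on $[v,v+1]$, which has mass at least $c\sqrt\tau\,v^{-3/2}$, gives (iii).

\end{document}
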